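# A RESTARTED POWELL–ZANGWILL METHOD AND ITS GLOBAL RATE OF CONVERGENCE FOR NONCONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

He Limin proved that his modification of the Powell–Zangwill method converges quadratically every $n$ iterations on uniformly convex functions. We show that, when the method is restarted every $n$ iterations, its conjugate directions also give a global acceleration that does not need convexity. The objective $f$ has a bounded level set and a bounded, Lipschitz continuous Hessian. Line searches are exact and stop at the first stationary point. Those along the axes carry a proximal term, which may be omitted if $f$ is uniformly convex along each axis.

The restarted method reaches a point with $\|\nabla f\|<\varepsilon$ in $O(\varepsilon^{-2+1/(n+2)})$ line searches. If the searches along the variable directions are repeated logarithmically often, $O(\varepsilon^{-3/2}\log(1/\varepsilon))$ line searches suffice. For $n\geqslant3$, every method that moves along straight segments of descent needs order $\varepsilon^{-3/2}$ segments in the worst case. Finally, near a compact manifold of minima whose codimension $r$ equals the rank of the Hessian, the first $r$ iterations after a restart square the distance to the manifold, up to a constant factor.

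## § 1. Introduction

The methods of Powell [2], Zangwill [3] and Brent [4] minimize a function by line searches along directions built from earlier displacements. They are designed to terminate on positive definite quadratics, and the basic question is what this property is worth on other functions. Toint and Callier [5] obtained superlinear convergence under hypotheses on the iterates. He [1] avoided such hypotheses by including a full sweep along $n$ fixed directions in every iteration. For this method, called PZM, he proved $n$-iteration quadratic convergence on uniformly convex functions, using Cohen's comparison with a quadratic [6].

These theorems describe the final approach to a nondegenerate minimum. They say nothing about progress along a flat, curved or nonconvex valley. A usual measure of such progress is the work needed to reach $\|\nabla f\|<\varepsilon$. The known bounds have order $\varepsilon^{-2}$ for direct search [7], derivative-free line search methods [8] and restarted nonlinear conjugate gradients [9]. When the Hessian is Lipschitz continuous, order $\varepsilon^{-3/2}$ is attained by regularized Newton methods [10, 11]. Up to logarithms, it is also attained by methods that estimate the Hessian from function values [12, 13] or from comparisons [14]. To our knowledge, no bound of lower order than $\varepsilon^{-2}$ was known for a method of Powell's type.

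In this paper we show that line searches along the axes and along past displacements attain the exponent $3/2$, with no estimate of any derivative and no test for negative curvature. Section 2 describes the method. It is PZM with restarts, with an optional proximal term in the coordinate searches, and with repeated passes along the variable directions. Section 3 contains the assumptions and four estimates.

Section 4 proves the main inequality (Theorem 1), a lower bound for the decrease of $f$ over $n$ iterations. It holds for functions with a bounded level set and a bounded Lipschitz Hessian, provided the coordinate subproblems are uniformly convex. It gives the global rates (Theorem 2). We then show that, for $n\geqslant 3$, the exponent $3/2$ is optimal among all methods that follow polygonal descent paths (Theorem 3). Last, we extend He's local estimate to non-isolated minima for the restarted method (Theorem 4).

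Several ideas are borrowed. Periodic resetting of the directions is used in [4]. Repeating a pass is analogous to reorthogonalization in the Gram–Schmidt process [15]. The principle that low curvature should yield a large decrease underlies [10, 11]. The new point is that the conjugate direction produced by a sweep automatically has either negative curvature or a slope comparable to the smallest gradient met since the restart. A plain line search therefore collects that decrease.

## § 2. The Restarted Method

We minimize $f$ on $R^n$. The fixed directions $e_1,\dots,e_n$ are the coordinate vectors; any other basis reduces to this one by a linear change of variables. The assumptions of § 3 ensure that all points below exist.

For $x,d\in R^n$, let $S(x,d)=x$ if $d^T\nabla f(x)=0$. Otherwise, move downhill from $x$ on the line $x+Rd$, and let $S(x,d)$ be the first point at which $d^T\nabla f=0$. This is Curry's rule [16]. For convex $f$ it gives a minimum point on the line. A *pass* along $p_1,\dots,p_j$ consists of successive searches $S$ along these directions, in this order. An empty pass does nothing.

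Fix $\sigma\geqslant0$. The *sweep* $T$ is defined by $T(x)=x_{(n)}$, where $x_{(0)}=x$ and

$$x_{(i)}=x_{(i-1)}+t_ie_i,\qquad t_i=\arg\min_t\Big\{f(x_{(i-1)}+te_i)+\frac{\sigma}{2}t^2\Big\}. \tag{2.1}$$

The method is the following.

Step 1. Choose $x^0$ and positive integers $q_1,q_2,\dots$. Set $k=1$.

Step 2. Set $u_0=x^{k-1}$, $q=q_k$, $j=0$.

Step 3. Set $y_j=T(u_j)$.

Step 4. Make $q$ passes along $p_1,\dots,p_j$ from $y_j$, ending at $z_j$. Set $p_{j+1}=z_j-u_j$.

Step 5. Make $q-1$ passes along $p_1,\dots,p_{j+1}$ from $S(z_j,p_{j+1})$, ending at $u_{j+1}$. If $j+1<n$, increase $j$ by one and go to Step 3.

Step 6. Set $x^k=u_n$, discard $p_1,\dots,p_n$, increase $k$ by one and go to Step 2.

Steps 3–5 form an *iteration*, and Steps 2–6 form a *cycle*. For $\sigma=0$ and $q=1$, a cycle consists of $n$ iterations of PZM with all initial variable directions equal to $e_n$. Indeed, searches along those copies of $e_n$ do nothing after a sweep, and $u_j$ is the point $t_1^{j+1}$ of [1]. For $\sigma=0$ the method uses no constant depending on $f$.

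Within a cycle we write

$$g_j=\nabla f(u_j),\qquad s_j=T(u_j)-u_j,\qquad V_j=\operatorname{span}(s_0,\dots,s_{j-1}),$$

with $V_0=\{0\}$. The orthogonal projector onto $V_j$ is $P_j$.

**Lemma 1.** (i) *$V_j=\operatorname{span}(p_1,\dots,p_j)$, $p_{j+1}-s_j\in V_j$, and $u_i-u_j\in V_j$ for $i\leqslant j$.*

(ii) *The point $u_{j+1}$ is the end of $q$ consecutive passes along $p_1,\dots,p_{j+1}$, which start at a point of the path from $y_j$ to $z_j$.*

(iii) *A cycle contains at most $(q+1)n^2$ line searches, including those in the sweeps.*

*Proof* Part (i) follows by induction from $z_j-y_j\in\operatorname{span}(p_1,\dots,p_j)$. For (ii), join the last pass of Step 4 to the search $S(z_j,p_{j+1})$. The number in (iii) is $n^2+\sum_{j=0}^{n-1}[(2q-1)j+q]\leqslant(q+1)n^2$. ∎

## § 3. Some Estimates

We use the Euclidean norm and the induced matrix norm.

**Assumption 1.** *$f$ is twice continuously differentiable, the set $\{f\leqslant f(x^0)\}$ is bounded, and there are $L,M>0$ such that for all $x,y$,*

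$$\|\nabla^2f(x)\|\leqslant L,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\leqslant M\|x-y\|.$$

**Assumption 2.** *There is $\mu>0$ such that $\partial_i^2f(x)+\sigma\geqslant\mu$ for all $x$ and $i$.*

Assumption 2 holds with $\sigma=0$ if $f$ is uniformly convex in each variable separately. It holds for every $f$ satisfying Assumption 1 if we take $\sigma=2L$ and $\mu=L$. Both assumptions are in force from now on. Put

$$\Lambda=\sigma+\sqrt n\,L,\qquad \kappa=\Lambda/\mu\geqslant1,\qquad \delta=\frac{\mu}{192n\kappa},\qquad \Delta=f(x^0)-\min f. \tag{3.1}$$

For the choice $\sigma=2L$, $\mu=L$ we have $\kappa=2+\sqrt n$.

Let $H$ be the Hessian of $f$ at some point. Let $G$ be $\sigma I$ plus the lower triangular part of $H$, including the diagonal. The columns of that triangular part have norm at most $L$, and $G+G^T=H+\operatorname{diag}H+2\sigma I$. Hence

$$\|G\|\leqslant\Lambda,\qquad v^TGv\geqslant\tfrac12\big(v^THv+\mu\|v\|^2\big)\quad(v\in R^n). \tag{3.2}$$

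**Lemma 2.** *Let $s=T(x)-x$. Then $f$ is nonincreasing along the path of the sweep, and*

$$f(x)-f(T(x))\geqslant\frac\mu2\|s\|^2,\qquad \|\nabla f(x)\|\leqslant\Lambda\|s\|. \tag{3.3}$$

*If $\|\nabla^2f-H\|\leqslant\eta$ on the ball of radius $\|s\|$ about $x$, then*

$$\|\nabla f(x)+Gs\|\leqslant\sqrt n\,\eta\|s\|. \tag{3.4}$$

*Proof* The function minimized in (2.1) has second derivative at least $\mu$. It therefore decreases as $t$ goes from $0$ to $t_i$, by at least $\mu t_i^2/2$ in all, while its proximal term does not decrease. This proves the monotonicity and the first inequality.

Let $H^{(l)}$ be the mean Hessian on the $l$-th segment of the sweep. The condition $\partial_if(x_{(i)})+\sigma t_i=0$ reads

$$\partial_if(x)=-\sigma t_i-\sum_{l\leqslant i}H^{(l)}_{il}t_l.$$

Thus $\nabla f(x)=-\bar Gs$, where each column of $\bar G-\sigma I$ has norm at most $L$. Under the last hypothesis, each column of $\bar G-G$ has norm at most $\eta$. The remaining inequalities follow. ∎

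In particular, $f$ is nonincreasing along the whole polygonal path of the method. The next lemma shows that a sweep supplies a new direction.

**Lemma 3.** *Let $H$ be positive definite on a subspace $V$ with orthogonal projector $P$, and let $\|PGs\|\leqslant2\delta\|s\|$. Write $s=v+w$, where $w\in V$ and $Hv\perp V$. Then $\|v\|\geqslant\|s\|/(8\kappa)$.*

*Proof* Suppose not. Then $s^THs\geqslant-L\|v\|^2\geqslant-\mu\|s\|^2/64$, so $s^TGs\geqslant\mu\|s\|^2/4$ by (3.2). But $\|w\|\leqslant2\|s\|$, and therefore

$$s^TGs=v^TGs+w^TPGs\leqslant(\mu/8+4\delta)\|s\|^2<\mu\|s\|^2/4.$$

This is a contradiction. ∎

The following lemma says that no vector in the span of the sweep displacements is nearly orthogonal to all the gradients. Its proof is related to the stability of triangular factorization for unsymmetric positive definite matrices [17].

**Lemma 4.** *Suppose that $v^THv\geqslant-\mu\|v\|^2/2$ on $V_{j+1}$, and that for $0\leqslant i\leqslant j$,*

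$$s_i\neq0,\qquad\|g_i+Gs_i\|\leqslant\delta\|s_i\|,\qquad\|P_ig_i\|\leqslant\delta\|s_i\|. \tag{3.5}$$

*Then for each $v\in V_{j+1}$ there is $i\leqslant j$ such that*

$$|g_i^Tv|\geqslant\frac{\mu}{16n}\|s_i\|\,\|v\|. \tag{3.6}$$

*Proof* Scale each pair $(s_i,g_i)$ so that $\|s_i\|=1$. By (3.2), $v^TGv\geqslant\mu\|v\|^2/4$ on $V_{j+1}$. Hence $P_iG$ is invertible on $V_i$, and its inverse has norm at most $4/\mu$. Since $\|P_iGs_i\|\leqslant2\delta$, there is $\tilde s_i\in s_i+V_i$ with

$$G\tilde s_i\perp V_i,\qquad\|\tilde s_i-s_i\|\leqslant8\delta/\mu\leqslant\tfrac12.$$

It satisfies

$$\tilde s_i^TG\tilde s_i\geqslant\frac{\mu}{16},\qquad\|G\tilde s_i+g_i\|\leqslant9\kappa\delta\leqslant\frac{\mu}{16n}. \tag{3.7}$$

In particular $\tilde s_i\notin V_i$. So $\tilde s_0,\dots,\tilde s_j$ is a basis of $V_{j+1}$, and $j+1\leqslant n$.

The matrix $\Gamma_{il}=\tilde s_l^TG\tilde s_i$ is triangular and has positive definite symmetric part. The symmetric part of $\Gamma^{-1}$ is then also positive definite. Its diagonal entries are $1/\Gamma_{ii}\leqslant16/\mu$, so all its entries have modulus at most $16/\mu$.

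Write $v=\sum c_l\tilde s_l$ and $a_i=v^TG\tilde s_i$. Then $a=\Gamma c$, and

$$\frac\mu4\|v\|^2\leqslant v^TGv=a^T\Gamma^{-1}a\leqslant\frac{16}{\mu}\Big(\sum_i|a_i|\Big)^2.$$

Thus $\sum|a_i|\geqslant\mu\|v\|/8$. By (3.7), $\sum|g_i^Tv|\geqslant\mu\|v\|/16$, which gives (3.6). ∎

**Lemma 5.** *Let $d_1,\dots,d_j$, where $j\leqslant n$, have norms at most $\ell$, and let $0<\theta\leqslant1/2$. Suppose that on a closed ball $B$ every entry of the matrix*

$$\big(d_i^T\nabla^2f(x)d_l\big)_{i,l}-I$$

*has modulus at most $\theta/(2n)$. Suppose that $q$ passes along $d_1,\dots,d_j$ lead from $u$ to $z$, that $f(u)-f(z)\leqslant D$ with $D>0$, and that $B$ contains the ball of radius $7\ell\sqrt{nD}$ about $u$. Then the path from $u$ to $z$ has length at most $4\ell\sqrt{nD}$, and*

$$\Big(\sum_i(d_i^T\nabla f(z))^2\Big)^{1/2}\leqslant\theta^q\sqrt D. \tag{3.8}$$

*Proof* In $B$, the second derivative of $f$ along $d_i$ is at least $1/2$. Consider an initial part of a search which lies in $B$ and has displacement $td_i$. The slope at its end is nonpositive, so it lowers $f$ by at least $t^2/4$. Hence any initial part of a pass lying in $B$ has a vector of step coefficients of norm at most $2\sqrt D$, and has length at most $2\ell\sqrt{nD}$.

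Let $t^{(k)}$ be the coefficient vector of pass $k$. We show by induction that this pass lies in $B$ and that $\|t^{(k)}\|\leqslant2\theta^{k-1}\sqrt D$. The case $k=1$ follows from the preceding paragraph. If the assertion holds up to $k$, the first $k$ passes have total length at most $4\ell\sqrt{nD}$. Pass $k+1$ therefore cannot reach the boundary of $B$.

Let $a^{(k)}$ be the vector of derivatives $d_i^T\nabla f$ at the end of pass $k$. Each search annihilates its own directional derivative. Integrating the Hessian along the segments gives

$$a^{(k)}=Et^{(k)},\qquad(I+E')t^{(k+1)}=-a^{(k)},$$

where $E,E'$ are triangular matrices with entries of modulus at most $\theta/(2n)$. Their norms are at most $\theta/2$, so $\|t^{(k+1)}\|\leqslant\theta\|t^{(k)}\|$. This completes the induction. The first identity with $k=q$ gives (3.8). ∎

## § 4. Convergence Rate

For $\varepsilon>0$, define

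$$\xi=\frac{n^2M\varepsilon}{16\kappa\Lambda^2},\qquad\beta_1=\frac1{n+2},\qquad\beta_q=\frac{q-1}{2q-1}\quad(q\geqslant2). \tag{4.1}$$

**Theorem 1.** *Let Assumptions 1, 2 hold. Suppose that a cycle with parameter $q$ satisfies $\|g_j\|\geqslant\varepsilon$ for $j=0,\dots,n$, and that $\xi^{-\beta_q}\geqslant48\kappa^2$. Then*

$$f(u_0)-f(u_n)\geqslant\frac{\varepsilon^2\,\xi^{-\beta_q}}{2^{20}n^2\kappa^2\Lambda}. \tag{4.2}$$

*Proof* We show that if the decrease were smaller, the cycle would build $n$ nearly conjugate directions of positive curvature, and $g_n$ would be smaller than $\varepsilon$.

(i) *Parameters.* Put $K=\xi^{-\beta_q}/2\geqslant24\kappa^2$ and

$$\lambda=\frac{8\Lambda}{K}\leqslant\frac{\mu}{3\kappa},\qquad\gamma=\frac{\varepsilon}{256n\kappa},\qquad h=\frac\gamma\lambda,\qquad D=\frac{\gamma^2}{\lambda}.$$

The right side of (4.2) equals $D$. Assume, for a contradiction, that $f(u_0)-f(u_n)\leqslant D$.

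Set $\theta_j=\xi K^{j+1}$ if $q=1$, and $\theta_j=\xi K^2=\xi^{1/(2q-1)}/4$ if $q\geqslant2$. In both cases,

$$\xi K^2=\theta_1\leqslant\dots\leqslant\theta_{n+1}\leqslant\tfrac12,\qquad K\theta_j^q\leqslant\theta_{j+1}\quad(1\leqslant j\leqslant n). \tag{4.3}$$

Let $H=\nabla^2f(u_0)$. Let $B$ be the closed ball about $u_0$ of radius $\rho=32n^{3/2}h$, and put $\eta=M\rho$. Substitution gives

$$M\rho^2=\theta_1\gamma,\qquad\eta=\frac{\theta_1\lambda}{32n^{3/2}},\qquad\sqrt n\,\eta\leqslant\delta. \tag{4.4}$$

On $B$ we have $\|\nabla^2f-H\|\leqslant\eta$. By Taylor's formula, for $x,x'\in B$,

$$\|\nabla f(x)-\nabla f(x')-H(x-x')\|\leqslant\min\{\gamma/2,\ \eta\|x-x'\|\}. \tag{4.5}$$

By (3.3), for $j<n$,

$$\varepsilon/\Lambda\leqslant\|s_j\|\leqslant\sqrt{2D/\mu}\leqslant h. \tag{4.6}$$

(ii) *The induction hypothesis.* We construct $b_1,b_2,\dots$ so that the following statements hold for $j=0,\dots,n$.

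(a) The vectors $b_1,\dots,b_j$ are an $H$-orthonormal basis of $V_j$, and $\|b_i\|\leqslant\lambda^{-1/2}$.

Given (a), write $\|w\|_H=(w^THw)^{1/2}$ for $w\in V_j$, and $|g|_j=(\sum_{i\leqslant j}(b_i^Tg)^2)^{1/2}$ for $g\in R^n$.

(b) For $1\leqslant i\leqslant j$, a positive multiple $d_i$ of $p_i$ satisfies $\|d_i-b_i\|_H\leqslant\theta_i/(16n)$.

(c) For $1\leqslant i\leqslant j$, we have $\|u_i-u_0\|\leqslant17i\sqrt n\,h$ and $|g_i|_i\leqslant2\theta_i^q\sqrt D$.

For $j=0$ there is nothing to prove. We first record some consequences. From (a),

$$\|w\|\leqslant\sqrt{n/\lambda}\,\|w\|_H,\qquad|g^Tw|\leqslant|g|_j\|w\|_H\qquad(w\in V_j). \tag{4.7}$$

By (b), $\|d_i\|\leqslant\ell:=2\lambda^{-1/2}$. On $B$, the matrix entries in Lemma 5 have modulus at most

$$\frac{3\theta_j}{16n}+\frac{4\eta}{\lambda}\leqslant\frac{\theta_j}{2n}.$$

Also, (b) and (4.7) give $|g|_j\leqslant2(\sum_i(d_i^Tg)^2)^{1/2}$. Since $\ell\sqrt{nD}=2\sqrt n\,h$, Lemma 5 yields the following consequence of (a) and (b), for $j\geqslant1$.

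(P) Any $q$ consecutive passes of the cycle along $p_1,\dots,p_j$ that start within $17n^{3/2}h$ of $u_0$ have total length at most $8\sqrt n\,h$. At their end point, $|\nabla f|_j\leqslant2\theta_j^q\sqrt D$.

Next, (4.3) gives $\theta_i^q\leqslant\lambda/(16\Lambda)$. Hence (c) implies

$$\|P_ig_i\|\leqslant\sqrt\Lambda\,|g_i|_i\leqslant\frac\gamma8\sqrt{\frac\lambda\Lambda}\leqslant\frac\gamma\kappa\leqslant\frac{\delta\varepsilon}{\Lambda}\qquad(i\leqslant j). \tag{4.8}$$

Now assume (a)–(c) for some $j<n$. By (3.4), (4.4), (4.6) and (4.8), condition (3.5) holds for all $i\leqslant j$. By (4.6) and (P), the path from $u_j$ to $z_j$ stays within $9\sqrt n\,h$ of $u_j$. It therefore stays within $17n^{3/2}h$ of $u_0$, and at distance at least $15n^{3/2}h$ from the boundary of $B$.

(iii) *The new direction is nearly conjugate.* Put

$$v=s_j-\sum_{i\leqslant j}(b_i^THs_j)b_i,\qquad p=p_{j+1}=v+w.$$

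Then $Hv\perp V_j$, and $w\in V_j$ by Lemma 1. Lemma 3 and (4.6) give $\|v\|\geqslant\varepsilon/(8\kappa\Lambda)$, that is,

$$\sqrt\lambda\,\|v\|\geqslant256n\sqrt D/K. \tag{4.9}$$

If $j=0$, then $w=0$. Otherwise, apply (4.5) to $z_j,u_j$ and take the inner product with $w$. Using (c) and (P), we obtain

$$\|w\|_H^2=w^THp\leqslant4\theta_j^q\sqrt D\,\|w\|_H+\eta\|w\|(\|v\|+\|w\|).$$

By (4.3), (4.4), (4.7) and (4.9), this implies

$$\frac{63}{64}\|w\|_H\leqslant\Big(\frac{\theta_{j+1}}{64n}+\frac{\theta_1}{32n}\Big)\sqrt\lambda\,\|v\|.$$

Therefore

$$\|w\|_H\leqslant\frac{\theta_{j+1}}{16n}\sqrt\lambda\,\|v\|\leqslant\frac{\sqrt\lambda\,\|v\|}{32n},\qquad\|w\|\leqslant\frac{\|v\|}{32}. \tag{4.10}$$

(iv) *Its curvature is at least $\lambda$.* Put

$$\chi=\frac{v^THv}{\|v\|^2},\qquad\varphi(t)=f\Big(u_j+t\frac{p}{\|p\|}\Big),\qquad t_0=\|p\|.$$

Then $p^THp=\chi\|v\|^2+\|w\|_H^2$, and

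$$0<\varphi(0)-\varphi(t_0)=f(u_j)-f(z_j)\leqslant D. \tag{4.11}$$

We exclude two cases.

*Case 1: $\chi\leqslant-\lambda/(2n)$.* By (4.4) and (4.10), $\varphi''\leqslant-\lambda/(4n)$ on the part of the line in $B$. Concavity and (4.11) give $\varphi'(t_0)<0$. The search $S(z_j,p)$ thus continues at least to the boundary of $B$. It lowers $f$ by at least

$$\frac{\lambda}{8n}(15n^{3/2}h)^2>D,$$

which is impossible.

*Case 2: $-\lambda/(2n)<\chi<\lambda$.* Every $x\in V_{j+1}$ has the form $x=cv+w'$ with $w'\in V_j$. By (4.7) and $\|cv\|^2\leqslant2\|x\|^2+2\|w'\|^2$,

$$x^THx\geqslant-\frac{\lambda}{2n}\|cv\|^2+\frac\lambda n\|w'\|^2\geqslant-\frac\lambda n\|x\|^2\geqslant-\frac\mu2\|x\|^2.$$

So Lemma 4 applies. Together with (4.6), it gives $i\leqslant j$ with $|g_i^Tv|\geqslant16\gamma\|v\|$.

Since $u_i-u_j\in V_j$, we have $v^TH(u_i-u_j)=0$. Hence (4.5) gives $|(g_i-g_j)^Tv|\leqslant\gamma\|v\|/2$. Moreover, $|g_j^Tw|\leqslant\sqrt D\,\|w\|_H\leqslant\gamma\|v\|/32$. As $\|p\|\leqslant33\|v\|/32$, it follows that

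$$|\varphi'(0)|\geqslant14\gamma. \tag{4.12}$$

Put $\chi'=p^THp/\|p\|^2$ and $\psi(t)=\varphi'(0)+\chi't$. By (4.4), (4.5) and (4.10), on the part of the line in $B$ we have

$$|\chi'|\leqslant2\lambda,\qquad|\varphi''|\leqslant2\lambda,\qquad|\varphi'-\psi|\leqslant\gamma/2.$$

If $|\varphi'(t_0)|\geqslant4\gamma$, the search $S(z_j,p)$ covers a distance of at least $2h$ and lowers $f$ by at least $4\gamma h=4D$. This is impossible.

If $|\varphi'(t_0)|<4\gamma$, then $|\psi(t_0)|\leqslant9\gamma/2$, and (4.12) gives $t_0\geqslant4h$. The mean of $\varphi'$ over $[0,t_0]$ has modulus at least

$$\tfrac12|\psi(0)+\psi(t_0)|-\tfrac\gamma2\geqslant4\gamma.$$

So $|\varphi(t_0)-\varphi(0)|\geqslant16D$, contrary to (4.11).

(v) *Completion.* We have shown that $\chi\geqslant\lambda$. Define

$$b_{j+1}=\frac{v}{\sqrt{v^THv}},\qquad d_{j+1}=\frac{p}{\sqrt{v^THv}}.$$

Then (a) holds for $j+1$, and (b) follows from (4.10). By Lemma 1 (ii), statement (P) for $j+1$ applies to the passes ending at $u_{j+1}$. It gives $\|u_{j+1}-u_j\|\leqslant17\sqrt n\,h$ and the required bound on $|g_{j+1}|_{j+1}$. This proves (c) and completes the induction.

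For $j=n$, statement (a) says that $V_n=R^n$. Then (4.8) gives $\|g_n\|\leqslant\gamma/\kappa<\varepsilon$, a contradiction. ∎

**Theorem 2.** *Let Assumptions 1, 2 hold. Let $N(\varepsilon)$ be the number of cycles in which $\|\nabla f(u_j)\|\geqslant\varepsilon$ for all $j=0,\dots,n$.*

(i) *If $q_k=\max\{2,\lceil\log_2k\rceil\}$ and $0<\varepsilon\leqslant\varepsilon_0:=\mu^2/(576n^2\kappa M)$, then*

$$N(\varepsilon)\leqslant2^{19}n^3\kappa^{3/2}\,\frac{\sqrt M\,\Delta}{\varepsilon^{3/2}}+\frac{4\Lambda\sqrt\kappa}{n\sqrt{M\varepsilon}}. \tag{4.13}$$

*In particular, a point with $\|\nabla f\|<\varepsilon$ is reached in $O(\varepsilon^{-3/2}\log(1/\varepsilon))$ line searches.*

(ii) *If $q_k=q$ is constant, the number of line searches needed is*

$$O\big(\varepsilon^{-2+\frac1{n+2}}\big)\quad\text{for }q=1,\qquad O\big(\varepsilon^{-\frac32-\frac1{4q-2}}\big)\quad\text{for }q\geqslant2.$$

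*The implied constants, as $\varepsilon\to0$, depend only on $n,L,M,\mu,\sigma,\Delta$ and, in* (ii)*, on $q$.*

*Proof* (i) Let $k\geqslant\xi^{-1/2}$ and $q=q_k$. Then $4q-2\geqslant2q\geqslant\log_2(1/\xi)$. The condition $\varepsilon\leqslant\varepsilon_0$ means $\xi^{-1/2}\geqslant96\kappa^2$. Hence

$$\xi^{-\beta_q}=\xi^{-1/2}\,\xi^{1/(4q-2)}\geqslant\tfrac12\xi^{-1/2}\geqslant48\kappa^2.$$

If cycle $k$ is counted in $N(\varepsilon)$, Theorem 1 gives

$$f(x^{k-1})-f(x^k)\geqslant\frac{\varepsilon^{3/2}}{2^{19}n^3\kappa^{3/2}\sqrt M}. \tag{4.14}$$

The decreases sum to at most $\Delta$, and fewer than $\xi^{-1/2}$ cycles have $k<\xi^{-1/2}$. This proves (4.13). The number of line searches follows from Lemma 1 (iii).

(ii) For small $\varepsilon$, summing (4.2) gives $N(\varepsilon)=O(\varepsilon^{-2+\beta_q})$. Apply Lemma 1 (iii) again. ∎

The gain comes from the variable directions. On $\frac12(x_1+x_2)^2-\varepsilon x_1$ the gradient always has norm at least $\varepsilon/\sqrt2$, while each sweep with $\sigma=0$ from a point of the line $x_1+x_2=0$ lowers the function by only $\varepsilon^2$.

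**Corollary.** *If, in addition, $f$ is convex and $q_k$ is as in Theorem 2* (i)*, then $f(x^k)-\min f=O(k^{-2})$.*

*Proof* Let $E_k=f(x^k)-\min f$. We may assume $\Delta>0$. Let $R_0$ be the diameter of the initial level set. By convexity, every point $u_j$ of cycle $k$ has $\|\nabla f(u_j)\|\geqslant E_k/R_0$.

Fix $0<\tau\leqslant R_0\varepsilon_0$. After $O(\tau^{-1/2})$ cycles, (4.14) applies with $\varepsilon=\min\{E_k/R_0,\varepsilon_0\}$ whenever $E_k>\tau$. Since $E_k\leqslant\Delta$, it gives $E_{k-1}-E_k\geqslant cE_k^{3/2}$, with $c>0$ independent of $k$ and $\tau$. For $t\geqslant\tau$, at most $1+c^{-1}t^{-1/2}$ of these cycles have $t<E_k\leqslant2t$. Summing over $t=2^i\tau\leqslant\Delta$ shows that $E_k\leqslant\tau$ after $O(\tau^{-1/2})$ cycles. ∎

We turn to the lower bound. The bound of order $\varepsilon^{-3/2}$ in [18] concerns derivative oracles, in a dimension that grows with $1/\varepsilon$. We need one that holds in fixed dimension and permits exact line searches. As Jarre did for a different function [19], we count the segments of a descent path.

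**Theorem 3.** *Let $n\geqslant3$ and let $\varepsilon>0$ be sufficiently small. There is a function satisfying Assumptions 1, 2 with $x^0=0$, any $\sigma\geqslant0$, $L=4$, $\mu=1/2$, $\Delta\leqslant2$ and an absolute constant $M$, which has the following property. Every polygonal path from $0$ to a point with $\|\nabla f\|<\varepsilon$, along which $f$ is nonincreasing, has at least $(11\varepsilon)^{-3/2}/1920$ segments.*

*Proof* Fix a smooth convex function $\zeta$ which vanishes on $(-\infty,0]$ and has $\zeta''=1$ on $[1,\infty)$. Put $h=\sqrt{11\varepsilon}$, $N=h^{-3}$, and

$$F(a,b)=-a+16\cos(b-5\sin a)+\zeta(|a|-N)+\zeta(|b|-N),$$

$$Q(x)=\tfrac12(x_1+x_2+x_3)^2+\tfrac12\sum_{i>3}x_i^2,\qquad f(x)=h^3F(x_1/h,x_2/h)+Q(x).$$

The second and third derivatives of $F$ are bounded by absolute constants. Also, $F$ is coercive and $F\geqslant-N-O(1)$. So $f$ satisfies the assumptions with the stated constants when $h$ is small.

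In the square $|a|,|b|\leqslant N$ we have $F_a+5(\cos a)F_b=-1$, whence $\|\nabla F\|\geqslant1/6$. Since

$$h^2\nabla F=(\partial_1f-\partial_3f,\ \partial_2f-\partial_3f),$$

we get $\|\nabla f\|\geqslant h^2/(6\sqrt3)>\varepsilon$ there. The projection $(a,b)=(x_1,x_2)/h$ of the path must therefore leave the square. Cut the path where its projection first reaches the boundary. The remaining path has projected length at least $N$; let it have $k$ segments.

We claim that on every directed segment of length $30$ in the square, $F$ rises by at least $1$ from some point to a later one. Consider the phase $\phi=b-5\sin a$.

If $a$ changes by at least $3\pi$, there are three equally spaced points at which $\sin a$ alternates between $1$ and $-1$. The second difference of $\phi$ at these points has modulus $20$, so the range of $\phi$ has length at least $10>3\pi$. If $a$ changes by less than $3\pi$, then $b$ changes by more than $28$, and the range of $\phi$ again has length greater than $3\pi$. In both cases $\cos\phi$ equals $-1$ at some point and $1$ at a later point. Between them $F$ rises by at least $32-30$, which proves the claim.

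Since $Q$ is convex, each segment of the path splits into a first piece on which $Q$ is nonincreasing and a second piece on which it is nondecreasing.

On a second piece $F$ is nonincreasing. By the claim, the projected length is less than $30$. So $F$ falls by at most $62$, and $Q/h^3$ rises by at most $62$. Since $Q(0)=0$ and $Q\geqslant0$, the total fall of $Q/h^3$ on all first pieces is at most $62k$.

On a first piece of projected length $l$, the claim forces $Q/h^3$ to fall by at least $\lfloor l/30\rfloor$. Adding the projected lengths of all pieces gives

$$N\leqslant30k+30(k+62k)=1920k.$$

This is the assertion. ∎

Our last theorem replaces the isolated minimum of [1, Theorem 2] by a manifold of minima, and the number $n$ of iterations by the rank of the Hessian. The nondegeneracy hypothesis is the Morse–Bott condition. Rebjock and Boumal [20] show that it is locally equivalent to the Polyak–Łojasiewicz inequality, and they treat regularized Newton methods under it.

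**Theorem 4.** *Let Assumptions 1, 2 hold. Let $Z$ be a compact connected $C^1$ submanifold without boundary, of dimension $n-r$, on which $\nabla f=0$ and $\nabla^2f$ is positive semidefinite of rank $r$. There are $C,\bar\omega>0$, independent of $q$, such that every cycle with $\operatorname{dist}(u_0,Z)\leqslant\bar\omega$ satisfies*

$$\operatorname{dist}(u_j,Z)\leqslant C\operatorname{dist}(u_0,Z)^2\qquad(r\leqslant j\leqslant n). \tag{4.15}$$

*Proof* (i) Let $f_Z$ be the value of $f$ on $Z$, and let $\omega(x)=\operatorname{dist}(x,Z)$. At each point of $Z$ the kernel of the Hessian is the tangent space. Taylor's formula at a nearest point therefore shows that, near $Z$,

$$f-f_Z\asymp\omega^2,\qquad\|\nabla f\|\asymp\omega,$$

where $\asymp$ means equality up to bounded positive factors. A descent path starting close enough to $Z$ stays in this neighbourhood, and $\omega(x')=O(\omega(x))$ whenever $x'$ comes after $x$. It thus suffices to prove (4.15) for $j=r$. Write $\omega_j=\omega(u_j)$ and assume $\omega_0>0$. By (3.3), $\|s_j\|\asymp\omega_j$.

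Let $\bar x\in Z$ be nearest to $u_0$, and take $H=\nabla^2f(\bar x)$. By (3.2), $\|G^{-1}\|\leqslant2/\mu$. The space $W=G^{-1}(\operatorname{range}H)$ has dimension $r$. If $v\in W$ and $v_1$ is its projection onto $\operatorname{range}H$, then

$$\frac\mu2\|v\|^2\leqslant v^TGv=v_1^TGv\leqslant\Lambda\|v_1\|\|v\|.$$

Hence $H$ is positive definite on $W$, uniformly in $\bar x$.

(ii) Suppose that $\omega_r>A\omega_0^2$. Then $\omega_0^2/\omega_j=O(1/A)$ for $j\leqslant r$. We derive a contradiction for large $A$; the implied constants below do not depend on $A$, $q$ or $u_0$. We prove by induction on $j\leqslant r$ that

$$u_j-\bar x=O(\omega_0),\qquad P_jg_j=O(\omega_0^2), \tag{4.16}$$

and that there are an $H$-orthonormal basis $b_1,\dots,b_j$ of $V_j$ and multiples $d_i$ of $p_i$ with

$$b_i=O(1),\qquad\operatorname{dist}(b_i,W)=O(1/A),\qquad d_i-b_i=O(\omega_0^2/\omega_{i-1}). \tag{4.17}$$

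The case $j=0$ is trivial. Assume the statements for $j$. By (3.4), $g_j+Gs_j=O(\omega_0^2)$. Also $g_j=H(u_j-\bar x)+O(\omega_0^2)$. Therefore both $\|P_jGs_j\|$ and $\operatorname{dist}(s_j,W)$ are $O(\|s_j\|/A)$.

By Lemma 3, the vector $v=s_j-\sum_{i\leqslant j}(b_i^THs_j)b_i$ has $\|v\|\asymp\omega_j$. By (4.17), $\operatorname{dist}(v,W)=O(\|v\|/A)$, so $v^THv\asymp\|v\|^2$. Thus $b_{j+1}=v/\sqrt{v^THv}$ has the first two properties in (4.17).

Let $j<r$. If $j\geqslant1$, apply Lemma 5 to the passes ending at $z_j$, with

$$D=f(u_{j-1})-f_Z=O(\omega_{j-1}^2),\qquad\theta=C'\omega_0^2/\omega_{j-1},$$

and with a ball about $\bar x$ of radius $O(\omega_0)$. The Hessian varies on this ball by $O(\omega_0)=O(\omega_0^2/\omega_{j-1})$. So (4.17) gives the hypothesis of the lemma for a suitable constant $C'$, and $\theta\leqslant1/2$ for large $A$. We obtain

$$z_j-\bar x=O(\omega_0),\qquad P_j\nabla f(z_j)=O(\omega_0^2).$$

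These relations are immediate if $j=0$.

Write $p_{j+1}=v+w$ with $w\in V_j$. Taylor's formula and (4.16) give $P_jHw=P_jHp_{j+1}=O(\omega_0^2)$. Since $b_i=O(1)$, this implies $w=O(\omega_0^2)$. So $d_{j+1}=p_{j+1}/\sqrt{v^THv}$ has the last property in (4.17). The same application of Lemma 5, with $j+1$ in place of $j$, to the passes of Lemma 1 (ii) proves (4.16) for $j+1$. This completes the induction.

At $j=r$ the construction of $b_{j+1}$ is still valid. It yields $r+1$ bounded $H$-orthonormal vectors within $O(1/A)$ of $W$. For large $A$, their projections onto $W$ have a nonsingular $H$-Gram matrix. This contradicts $\dim W=r$. ∎

**Remark.** Theorems 2 and 3 leave a factor $\log(1/\varepsilon)$ between the upper and lower bounds on the number of line searches. The exponents for fixed $q$ and the powers of $n$ are not claimed to be sharp. Each exact line search is counted as one operation, so these results do not improve the bounds of [12, 13] on the number of function values. The proofs use the restart, and we do not know whether PZM without restarts has a bound of lower order than $\varepsilon^{-2}$.
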